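# Enhanced Convergence Rates for a Feedback Control of the Navier–Stokes Equations with Through-Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feedback law of Strazzullo, Ballarin, Iliescu and Canuto for the two-dimensional Navier–Stokes equations with a straight open outlet. For gain $\gamma\ge0$ and viscosity $\nu$, and without backflow, the tracking error is known to decay at the rate $\gamma+C_0\nu$. We prove that the same law converges faster when the target carries the fluid out of the domain. First, let the target be steady and $C^1$, with strict outflow, and let almost all its streamlines reach the outlet. Then, for small $\nu$ and after a delay independent of $\nu$, $C_0$ can be replaced by an arbitrarily large constant. This holds on every bounded set of initial data, and obstacles are allowed. Second, in obstacle-free channels with right-angled ends, and for smooth forward-moving targets with nonzero wall shear, the rate is at least $\gamma+c\nu^{1/3}$ after a delay that depends on $\nu$ and on the initial error. For initial errors at most $\nu$, this bound holds for all times with a prefactor independent of $\nu$, and among such bounds the exponent $1/3$ is optimal. The no-backflow assumption can be dropped for errors below a multiple of $\nu$, and for all data if an outlet term that acts only during backflow is added.

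## 1. Introduction

Velocity tracking is a basic task in flow control: a force must be chosen so that the velocity $u$ approaches a prescribed field $U$. Explicit feedback laws are attractive because they require no adjoint problem. Gunzburger and Manservisi [12] analyzed the law $F-\gamma(u-U)$, where $F$ is the force that sustains $U$ and $\gamma$ is the gain. Strazzullo, Ballarin, Iliescu and Canuto [20] added the term $((u-U)\cdot\nabla)U$. For the resulting law $f_B$, and in the absence of backflow, they proved decay of the $L^2$ error at the rate $\gamma+C_0\nu$ for every viscosity $\nu$.

Any rate can be reached by increasing $\gamma$, or, near a steady state, by rapid stabilization methods (see, e.g., [22]). A large gain is costly, however, and the regime emphasized in [20] is that of small $\gamma$ and small $\nu$. There the guaranteed rate almost vanishes. Yet the computations in [20], with $\gamma=\nu=10^{-4}$, reduce the squared error to $10^{-4}$ in about three time units.

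The energy argument of [20] discards one mechanism: the flow carries the error to the outlet. Using this mechanism raises three difficulties. The fluid is at rest on the walls, the pressure transmits the error upstream, and a large error changes the velocity that transports it.

In this paper, we obtain two improvements for targets with through-flow.

- In general domains, for steady targets almost all of whose streamlines exit, $C_0\nu$ can be replaced by $K\nu$ for any $K$ once $\nu$ is small, up to a delay independent of $\nu$. The data range over an arbitrary bounded set (Theorem 2).
- In channels, for forward-moving and possibly unsteady targets, $C_0\nu$ can be replaced by $c\nu^{1/3}$, up to a delay that depends on $\nu$ and on the initial error. The exponent is optimal among bounds with a prefactor independent of $\nu$ (Theorem 3).

To our knowledge, no rate better than $\gamma+O(\nu)$ was known for this law.

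The closest earlier results concern enhanced dissipation. For passive scalars, and for abstract linear equations, enhancement is characterized by the absence of $H^1$ first integrals or eigenfunctions [1, 6, 21]. We borrow the compactness scheme of [1, 6]. Our limit equation is nonlinear and contains a pressure, so we need a unique continuation theorem to exclude its solutions. The linearized error equation is the passive vector equation studied in [15]. Rates such as $\nu^{1/3}$ and $\nu^{1/2}$, in some cases up to a logarithm, are known for small perturbations of periodic shear flows [5, 7, 16]. They come from mixing and do not apply to the streamwise average. Our estimates concern the whole error, and the target need not be a shear flow. The washout of perturbations from a finite channel was studied for inviscid flows in [11, 17].

Section 2 describes the closed loop and recalls the result of [20]. Section 3 treats general domains, and Section 4 treats channels. Section 5 lists open questions. Two unique continuation lemmas are proved in Appendices A and B.

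## 2. The controlled Navier–Stokes equations

### 2.1. Navier–Stokes equations

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain with outer normal $n$. The outlet $\Gamma_N\subset\partial\Omega$ is an open segment, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$. We set $\nabla^\perp=(-\partial_2,\partial_1)$, $s^-=\max\{-s,0\}$, and
$$a(u,v)=(\nabla u,\nabla v),\qquad c(w;u,v)=((w\cdot\nabla)u,v).$$
Let $\mathbb V=\{v\in H^1(\Omega)^2:\nabla\cdot v=0,\ v|_{\Gamma_D}=0\}$, and let $\mathbb H$ be its closure in $L^2$.

The target $U$ is divergence free, has the same Dirichlet values as $u$, and satisfies $U\cdot n\ge0$ on $\Gamma_N$. Its regularity is specified in each theorem. With the free-flow condition on $\Gamma_N$, the equations read
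$$\langle u_t,v\rangle+\nu a(u,v)+c(u;u,v)=\langle f,v\rangle\qquad\forall v\in\mathbb V.\tag{1}$$
We denote the initial error by $e_0=\|u(0)-U(0)\|$.

### 2.2. The feedback law

As in the proofs of [20], we set $\langle F,v\rangle=\langle U_t,v\rangle+\nu a(U,v)+c(U;U,v)$ and
$$\langle f_B,v\rangle=\langle F,v\rangle+c(u-U;U,v)-\gamma(u-U,v),\qquad\gamma\ge0.\tag{2}$$

**Theorem 1** ([20, Theorem 2]). *Let $u$ solve (1) with $f=f_B$, and assume $u\cdot n\ge0$ on $\Gamma_N$. Then $\|u-U\|$ is nonincreasing and*
$$\|u(t)-U(t)\|^2\le e_0^2\,e^{-2(\gamma+C_0\nu)t},$$
*where $C_0$ is the inverse of the Poincaré constant.*

To allow backflow, we also consider
$$\langle f_B^+,v\rangle=\langle f_B,v\rangle-\int_{\Gamma_N}(u\cdot n)^-(u-U)\cdot v.\tag{3}$$
The added term is modeled on the directional do-nothing condition [2, 3], and a related boundary term is suggested in [20]. It vanishes when there is no backflow.

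A *controlled solution* is a solution of (1) with $u-U\in C([0,\infty);\mathbb H)\cap L^2_{loc}([0,\infty);\mathbb V)$ in one of the following cases:

- **(a)** $f=f_B$ and $u\cdot n\ge0$ on $\Gamma_N$, as in Theorem 1;
- **(b)** $f=f_B$ and $e_0<c_*\nu$, with $c_*$ from Lemma 1 below;
- **(c)** $f=f_B^+$, with arbitrary initial data.

### 2.3. The error equation

Let $w=e^{\gamma t}(u-U)$ and $G=\|\nabla w\|$. Then
$$\langle w_t,v\rangle+\nu a(w,v)+c(U;w,v)+\mathcal N(v)=0\qquad\forall v\in\mathbb V,\tag{4}$$
$$\mathcal N(v)=e^{-\gamma t}c(w;w,v)+\kappa\int_{\Gamma_N}(u\cdot n)^-w\cdot v,$$
where $\kappa=0$ for $f_B$ and $\kappa=1$ for $f_B^+$. The Gagliardo–Nirenberg and trace inequalities give
$$[v]:=\|v\|_{L^4}+\|v\|_{\Gamma_N}\le C\|v\|^{1/2}\|v\|_{H^1}^{1/2},\qquad \|v\|^2_{L^4(\Gamma_N)}\le C\|v\|^{1/2}\|v\|_{H^1}^{3/2}.\tag{5}$$
Since $U\cdot n\ge0$, we have $(u\cdot n)^-\le|w|$. Hence
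$$|\mathcal N(v)|\le C\|w\|^{1/2}G^{3/2}[v].\tag{6}$$

**Lemma 1.** *There is $c_*=c_*(\Omega)>0$ such that every controlled solution satisfies*
$$\frac d{dt}\|w\|^2+\nu G^2+\int_{\Gamma_N}|u\cdot n|\,|w|^2\le0.\tag{7}$$

*Proof.* We have $\|w\|^{1/2}G^{3/2}\in L^{4/3}_{loc}$ and $[w]\in L^4_{loc}$. By (6) and mollification in time, we may take $v=w$ in (4). This gives
$$\frac d{dt}\|w\|^2+2\nu G^2+\int_{\Gamma_N}|u\cdot n||w|^2=2(1-\kappa)\int_{\Gamma_N}(u\cdot n)^-|w|^2.$$
The right side vanishes in cases (a) and (c). In case (b), it is at most $2\int_{\Gamma_N}|w|^3\le c_*^{-1}\|w\|G^2$ by (5), which defines $c_*$. Thus (7) holds as long as $\|w\|\le c_*\nu$, and by continuity it holds for all times. ∎

In cases (b) and (c), the bounds (6) and (7) give global solutions by the usual Galerkin method. A solution without backflow on a finite interval extends to a solution of type (c), so our results also cover finite horizons. By (7), a controlled solution restarted at a later time is again a controlled solution, and its initial error is at most $e_0$.

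We use the Aubin–Lions lemma in the following form [18]. Let $B_0\subset B\subset B_1$ be Banach spaces, with the first embedding compact, and let $I$ be a bounded interval. A bounded set of $L^2(I;B_0)$ whose time derivatives are bounded in $L^{4/3}(I;B_1)$ is relatively compact in $L^2(I;B)$.

## 3. An improved rate in general domains

**Theorem 2.** *Let $U\in H^1(\Omega)\cap L^\infty(\Omega)\cap C^1(\Omega\cup\Gamma_N)$ be steady, with $U\cdot n>0$ on $\Gamma_N$. Assume that the streamline from almost every point of $\Omega$ stays in $\Omega$ until it reaches $\Gamma_N$, in finite time. Then, for all $R,K>0$, there are $T,\nu_0>0$ with the following property. If $0<\nu\le\nu_0$ and $\gamma\ge0$, every controlled solution with $e_0\le R$ satisfies*
$$\|u(t)-U\|^2\le e_0^2\,e^{-2\gamma t-2K\nu(t-T)}\qquad\forall t\ge0.$$

**Remark 1.** Theorem 2 requires no smallness of the data, and it allows the channel with a cylinder used in [20]. The streamline condition excludes eddies and stagnant regions of the target. We do not verify it for the particular Stokes target of [20]. Some condition of this kind is necessary (see Remark 4).

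The proof rests on the following lemma, which is proved in Appendix A. The transport velocity in it may be unbounded.

**Lemma 2.** *Let $\mathcal O\subset\mathbb R^2$ be open, let $U\in C^1(\mathcal O)^2$, and let $b(t)$ be measurable with $|b|\le R$. Let $w\in L^2_{loc}((0,\infty);H^1(\mathcal O))$ be divergence free and weakly continuous in $L^2(\mathcal O)$, with*
$$\operatorname{curl}\big(w_t+((U+bw)\cdot\nabla)w\big)=0.$$
*Let $\xi:[0,\sigma_1]\to\mathcal O$ solve $\dot\xi=U(\xi)$. If $w$ vanishes for all $t>0$ on a fixed neighborhood of $\xi(\sigma_1)$, then it vanishes for all $t>0$ on a fixed neighborhood of $\xi(0)$.*

*Proof of Theorem 2.* By (7) and restarting, it suffices to find $T$ and $\nu_0$ such that $\|w(T)\|^2\le e^{-2K\nu T}\|w(0)\|^2$. Suppose that there are none. Then, for each integer $j$, this inequality fails with $T=j$ for a solution $w_j$ with viscosity $\nu_j\le j^{-2}$.

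Set $\hat w_j=w_j/\|w_j(0)\|$. Then $u_j=U+b_j(t)\hat w_j$, where $b_j$ is nonincreasing and $0\le b_j\le R$. By (7), $1-2K/j\le\|\hat w_j\|^2\le1$ on $[0,j]$, and
$$\int_0^jD_j\,dt\le2Kj,\qquad D_j:=\|\nabla\hat w_j\|^2+\nu_j^{-1}\int_{\Gamma_N}|u_j\cdot n||\hat w_j|^2.$$
Averaging over $s\in[0,j/2]$, we find $s_j$ in this interval such that
$$\int_{s_j}^je^{-(t-s_j)}D_j\,dt\le4K.\tag{8}$$
We move the time origin to $s_j$.

Now $\hat w_j$ is bounded in $L^2_{loc}(\mathbb V)$. By (4) and (6), $\partial_t\hat w_j$ is bounded in $L^{4/3}_{loc}(\mathbb V')$. Along a subsequence, $\hat w_j\to w$ weakly in $L^2_{loc}(\mathbb V)$ and strongly in $L^2_{loc}(\mathbb H)$. By (5), the traces converge strongly in $L^2_{loc}(L^2(\Gamma_N))$. By Helly's theorem, we may assume $b_j\to b$ pointwise. The limit $w$ is weakly continuous in $\mathbb H$, and $\|w(t)\|=1$ for almost every $t>0$.

By (8), $\int_{\Gamma_N}|u_j\cdot n||\hat w_j|^2\to0$ in $L^1_{loc}$. By the Cauchy–Schwarz inequality, the boundary term in (4) therefore disappears in the limit, and
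$$\frac d{dt}(w,v)+c(U+bw;w,v)=0\qquad\forall v\in\mathbb V\cap C^1(\overline\Omega).\tag{9}$$
Fatou's lemma gives $|(U+bw)\cdot n|\,|w|^2=0$ on $\Gamma_N$. Wherever $w\neq0$ on $\Gamma_N$, we thus have $b\,w\cdot n=-U\cdot n<0$, and so $w\cdot n<0$. Since $\int_{\Gamma_N}w\cdot n=0$, it follows that $w=0$ on $\Gamma_N$.

Take a point $x_0$ whose streamline reaches $\Gamma_N$. Let $\mathcal O$ be the union of $\Omega$ and a small disc centered at the exit point. We extend $w$ by zero, extend $U$ as a $C^1$ field, and continue the streamline slightly beyond $\Gamma_N$. The extended $w$ is divergence free and lies in $L^2_{loc}(H^1(\mathcal O))$. Taking $v=\nabla^\perp\theta$ in (9), with $\theta\in C_c^\infty(\mathcal O)$, shows that Lemma 2 applies. Hence $w$ vanishes near $x_0$ for all times.

Such points $x_0$ have full measure, so $w=0$. This contradicts $\|w(t)\|=1$. ∎

## 4. The optimal rate in channels

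In this section, we make the following assumptions.

**(H1)** The boundary $\partial\Omega$ is a Jordan curve. It consists of two open segments, $\Gamma_{in}$ and $\Gamma_N$, joined by two disjoint smooth arcs, whose union is the wall $\Gamma_W$. Near each of the four corners, $\Omega$ coincides with a quadrant.

We fix $d\in C^\infty(\overline\Omega)$ that equals the distance to $\Gamma_W$ near $\Gamma_W$ and has values in $(0,1]$ elsewhere.

**(H2)** The fields $U,\nabla U,\nabla^2U,U_t$ are continuous and bounded on $[0,\infty)\times\overline\Omega$, and $U=0$ on $\Gamma_W$. There are $c_0>0$ and $\phi\in C^2(\overline\Omega)$, with $0<\phi<1$ in $\Omega$, such that
$$\phi|_{\Gamma_{in}}=1,\qquad\phi|_{\Gamma_N}=0,\qquad\partial_n\phi|_{\Gamma_W}=0,\qquad U\cdot\nabla\phi\le-c_0d.\tag{10}$$

Thus the target moves forward and has nonzero wall shear. In a rectangle of length $L$, the choice $\phi=1-x_1/L$ reduces (10) to $U_1\ge c_0Ld$. The Poiseuille flow is an example.

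**Theorem 3.** *Assume (H1) and (H2). There are $c_1,C>0$, depending only on $\Omega$ and $U$, such that the following holds for $0<\nu\le1$ and $\gamma\ge0$.*

*(i) Every controlled solution satisfies, for all $t\ge0$,*
$$\|u(t)-U(t)\|^2\le4e_0^2\,e^{-2\gamma t-2c_1\nu^{1/3}(t-t_*)},\qquad t_*=\frac C\nu\log\big(1+e_0^{2/3}\big).$$

*(ii) If in addition $e_0\le\nu$, then $\|u(t)-U(t)\|^2\le Ce_0^2\,e^{-2(\gamma+c_1\nu^{1/3})t}$.*

*(iii) Let $\nu\le1/C$ and $M\ge1$. Suppose that $\|u(t)-U(t)\|\le Me_0e^{-(\gamma+\lambda)t}$ for all $t\ge0$ and all solutions of type (b) with sufficiently small $e_0$. Then $\lambda\le C\log(2M)\,\nu^{1/3}$.*

**Remark 2.** Part (i) raises the asymptotic rate of every solution in Theorem 1 to at least $\gamma+c_1\nu^{1/3}$, whatever the size of its data. For $\gamma=0$, the guaranteed time to reduce the error by a small factor $\varepsilon$ changes from $C\nu^{-1}\log(1/\varepsilon)$ to $t_*+C\nu^{-1/3}\log(1/\varepsilon)$.

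The proof uses the weighted energy $\int\phi|w|^2$. The weight produces a pressure term, which near the walls is as large as the gain from transport. We show that the leading part of this term has a favorable sign. The remainder is compact, and we remove it by unique continuation.

All constants below are independent of $\nu$, $\gamma$ and the solution, and they are the same for all time translates of $U$.

### 4.1. Preliminaries

On $\Gamma_W$ we have $U=0$ and $\nabla\cdot U=0$, so $\partial_nU$ is tangential. Together with (10), this gives
$$|U|\le Cd,\qquad|U\cdot\nabla d|\le Cd^2,\qquad|\nabla\phi|\ge1/C,\qquad U\cdot n\ge d/C\ \text{ on }\Gamma_N.\tag{11}$$
We also use Hardy's inequality $\|\theta/d\|\le C\|\nabla\theta\|$, valid when $\theta=0$ on $\Gamma_W$.

The elements of $\mathbb H$ are the fields $\nabla^\perp\psi$ with $\psi\in H^1$ and $\psi|_{\Gamma_D}=0$. The orthogonal complement of $\mathbb H$ consists of the fields $\nabla q$ with $q\in H^1$ and $q|_{\Gamma_N}=0$.

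Let $\mathcal T_Nh$ be the solution of $\Delta\theta=h$ with $\theta|_{\Gamma_N}=0$ and $\partial_n\theta|_{\Gamma_D}=0$. Define $\mathcal T_D$ by exchanging $\Gamma_N$ and $\Gamma_D$. By reflection at the corners, both operators map $L^2$ boundedly into $H^2$. The orthogonal projection $\mathbb P$ onto $\mathbb H$ therefore satisfies
$$\mathbb P\eta=\eta-\nabla\mathcal T_N(\nabla\cdot\eta),\qquad\|\mathbb P\eta\|_{H^1}\le C\|\eta\|_{H^1},\qquad\text{if }\eta\in H^1,\ \eta|_{\Gamma_D}=0.\tag{12}$$

For $w=\nabla^\perp\psi\in\mathbb V$, we set
$$X=\int_\Omega d|w|^2,\qquad Y=\int_{\Gamma_N}d|w|^2,\qquad Z=\|\psi\|^2+\|\psi\|_{\Gamma_N}^2.$$
Let $\mathcal X$ be the Hilbert space of functions $\psi$ that vanish on $\Gamma_{in}$ and have finite norm $\|d^{1/2}\nabla\psi\|$.

**Lemma 3.** *The space $\mathcal X$ embeds compactly in $L^2(\Omega)$, and hence $\nabla^\perp\mathcal X$ embeds compactly in $H^{-1}(\Omega)$. For all $\varepsilon>0$ and $w\in\mathbb V$,*
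$$Z\le\varepsilon X+C_\varepsilon\big(Y+\|w\|_{H^{-1}}^2\big).$$

*Proof.* Fix a small $r_0$. By (H1), the set $\{d<2r_0\}$ is foliated by the normals to the walls. On each normal, the Cauchy–Schwarz inequality gives, for $0<y<r_0$,
$$\psi(y)^2\le C\int_{r_0}^{2r_0}\psi^2\,ds+2\log\frac{2r_0}y\int_0^{2r_0}s\,\psi'(s)^2\,ds.\tag{13}$$
With Poincaré's inequality on $\{d>r_0\}$, this yields $\int_{d<r}\psi^2\le Cr|\log r|\,\|\psi\|_{\mathcal X}^2$ for small $r$. Compactness then follows from Rellich's theorem on the sets $\{d>r\}$.

Next we apply (13) along $\Gamma_N$, and the trace inequality on $\{d>r_0\}$. We obtain $Z\le C(Y+\|\psi\|X^{1/2})$.

Finally, $\|\psi\|\le\varepsilon\|\psi\|_{\mathcal X}+C_\varepsilon\|\nabla\psi\|_{H^{-1}}$. Otherwise, a sequence with $\|\psi_j\|=1$ would converge weakly to zero in $\mathcal X$, contradicting compactness. The last two inequalities give the claim. ∎

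### 4.2. The pressure term

For $w\in\mathbb V$, we define
$$q=\mathcal T_N(w\cdot\nabla\phi),\qquad\mathcal Aw=\mathbb P(\phi w)=\phi w-\nabla q,\qquad g=\|\mathcal Aw\|_{\Gamma_D}=\|\nabla q\|_{\Gamma_D}.$$
Note that $\|\mathcal Aw\|+g\le C\|w\|$.

**Lemma 4.** *There is $c_2>0$ such that, at every time and for all $w\in\mathbb V$,*
$$c(U;w,\nabla q)+c_2g^2\le\frac{c_0}4X+CZ.$$

*Proof.* The field $\nabla^\perp(\phi\psi)-\mathcal Aw$ belongs to $\mathbb H\cap H^1$. Hence there is $\zeta\in H^2$, vanishing on $\Gamma_D$, such that
$$\nabla^\perp\zeta=\nabla q+\psi\nabla^\perp\phi.\tag{14}$$
Taking the curl and the traces of (14), we find
$$\Delta\zeta=h:=\nabla\cdot(\psi\nabla\phi),\qquad\partial_n\zeta=\psi\,\partial_n\phi\ \text{ on }\Gamma_N,\qquad g=\|\nabla\zeta\|_{\Gamma_D}.$$
Since $\nabla^\perp\zeta$ and $\nabla q$ are orthogonal, we also have $\|\nabla\zeta\|+\|\nabla q\|\le C\|\psi\|$.

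Let $\tau$ be the unit tangent. For $\theta\in H^2$ vanishing on $\Gamma_D$ and a Lipschitz field $m$, Rellich's identity reads
$$\begin{aligned}(\Delta\theta,m\cdot\nabla\theta)={}&\frac12\int_{\Gamma_D}(m\cdot n)|\nabla\theta|^2+O(\|\nabla\theta\|^2)\\&+\int_{\Gamma_N}\Big[\frac{m\cdot n}2\big((\partial_n\theta)^2-(\partial_\tau\theta)^2\big)+(m\cdot\tau)\,\partial_n\theta\,\partial_\tau\theta\Big].\end{aligned}\tag{15}$$

*Step 1: the inlet and the outlet.* The field $m=\nabla\phi$ is tangent to $\Gamma_W$. It equals $|\nabla\phi|n$ on $\Gamma_{in}$ and $-|\nabla\phi|n$ on $\Gamma_N$. Thus (15) gives
$$\|\nabla\theta\|^2_{\Gamma_{in}\cup\Gamma_N}\le C\big(|(\Delta\theta,\nabla\phi\cdot\nabla\theta)|+\|\partial_n\theta\|_{\Gamma_N}^2+\|\nabla\theta\|^2\big).\tag{16}$$
We split $\zeta=\mathcal T_Dh+\zeta_2$. The function $\zeta_2$ is harmonic, vanishes on $\Gamma_D$, and has Neumann data $\psi\,\partial_n\phi$ on $\Gamma_N$. So $\|\nabla\zeta_2\|\le C\|\psi\|_{\Gamma_N}$, and for $\theta=\zeta_2$ the right side of (16) is at most $CZ$.

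For the other part, Hardy's inequality gives $\|\nabla\mathcal T_Dk\|\le C\|dk\|$ for all $k\in L^2$. Moreover, $\nabla\phi\cdot\nabla\mathcal T_Dk$ vanishes on $\Gamma_W$, so $\|d^{-1}\nabla\phi\cdot\nabla\mathcal T_Dk\|\le C\|k\|$. The form $B(k',k)=(k',\nabla\phi\cdot\nabla\mathcal T_Dk)$ therefore satisfies
$$|B(k',k)|\le C\min\{\|k'\|\,\|dk\|,\ \|dk'\|\,\|k\|\}.$$
Let $h_i$ be the restriction of $h$ to $\{2^{-i}\le d<2^{1-i}\}$. Then
$$|B(h_i,h_j)|\le C2^{-|i-j|/2}\|d^{1/2}h_i\|\,\|d^{1/2}h_j\|.$$
Summing over $i$ and $j$, we get $|B(h,h)|\le C\|d^{1/2}h\|^2\le C(X+Z)$. Applying (16) to both parts of $\zeta$, we conclude that
$$\|\nabla\zeta\|^2_{\Gamma_{in}\cup\Gamma_N}\le C(X+Z).\tag{17}$$

*Step 2: the walls.* The field $(U\cdot\nabla)w-(w\cdot\nabla)U=\nabla^\perp(U_1w_2-U_2w_1)$ lies in $\mathbb H$. Hence $c(U;w,\nabla q)=c(w;U,\nabla q)$. Define the Lipschitz function
$$\sigma=|\nabla\phi|^{-4}\,\big((\nabla^\perp\phi\cdot\nabla)U\big)\cdot\nabla\phi.$$
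On $\Gamma_W$, the vectors $\nabla\phi$ and $\partial_nU$ are tangential and $\partial_\tau U=0$. Thus $(y\cdot\nabla)U=\sigma\,(y\cdot\nabla^\perp\phi)\nabla\phi$ on $\Gamma_W$ for every vector $y$. It follows that
$$(w\cdot\nabla)U=\sigma\,(w\cdot\nabla^\perp\phi)\nabla\phi+O(d|w|)\qquad\text{in }\Omega.$$
Here $w\cdot\nabla^\perp\phi=\Delta\zeta-\psi\Delta\phi$. Also, $\nabla\phi\cdot\nabla q=-\nabla^\perp\phi\cdot\nabla\zeta$ by (14). With $m=-\sigma\nabla^\perp\phi$, we obtain
$$c(U;w,\nabla q)=(\Delta\zeta,m\cdot\nabla\zeta)+O(X^{1/2}Z^{1/2}+Z).$$
This $m$ is tangent to $\Gamma_{in}$ and to $\Gamma_N$. On the walls, (10) gives
$$m\cdot n=-|\nabla\phi|^{-2}\,\partial_n(U\cdot\nabla\phi)\le-c_0|\nabla\phi|^{-2}.$$
The outlet term in (15) is at most $C\|\psi\|_{\Gamma_N}\|\nabla\zeta\|_{\Gamma_N}$. Hence (15) and (17) yield
$$c(U;w,\nabla q)+C^{-1}\|\nabla\zeta\|_{\Gamma_W}^2\le C(X^{1/2}Z^{1/2}+Z).$$
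We conclude by adding a small multiple of (17) and using Young's inequality. ∎

### 4.3. A filtered energy

The field $\mathcal Aw$ does not satisfy the no-slip condition, so it cannot be used in (4). We correct it with the divergence-free version of the differential filter used in [20]. For $0<\mu\le1$ and $z\in\mathbb V'$, define $Sz\in\mathbb V$ by
$$\mu^2a(Sz,v)+(Sz,v)=\langle z,v\rangle\qquad\forall v\in\mathbb V.$$
On $\mathbb H$, the operator $S$ is a self-adjoint contraction, and $Sz$ minimizes $\|v-z\|^2+\mu^2\|\nabla v\|^2$ over $v\in\mathbb V$.

**Lemma 5.** *For $z\in\mathbb H\cap H^1$, with $C$ independent of $\mu$,*
$$\|Sz-z\|+\mu\|\nabla Sz\|\le C\big(\mu\|z\|_{H^1}+\mu^{1/2}\|z\|_{\Gamma_D}\big).$$

*Proof.* If $\mu$ is bounded below, we compare $Sz$ with $v=0$. For small $\mu$, we use Kato's corrector [14]. Write $z=\nabla^\perp\theta$ with $\theta|_{\Gamma_D}=0$, and let $\Sigma$ be the layer of width $\mu$ along $\Gamma_D$. Choose $\chi$ equal to $0$ near $\Gamma_D$ and to $1$ outside $\Sigma$, with $|\nabla^k\chi|\le C\mu^{-k}$ for $k\le2$. Integration along the normals gives
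$$\mu^{-1}\|\theta\|_{L^2(\Sigma)}\le C\|z\|_{L^2(\Sigma)}\le C\big(\mu^{1/2}\|z\|_{\Gamma_D}+\mu\|\nabla z\|\big).$$
Thus $v=\nabla^\perp(\chi\theta)\in\mathbb V$ satisfies the claimed bound, and so does the minimizer $Sz$. ∎

In the next two lemmas, $w$ comes from a controlled solution, and we set
$$\mu=\nu+e_0,\qquad\mathcal D=\mu G^2+Y.$$
We assume that $\mu\le1$. By (7), $\|w\|\le\mu$ at all times. By (11) and (5), $Y\le C\int_{\Gamma_N}|u\cdot n||w|^2+C\mu G^2$. Hence (7) gives
$$\int_0^\infty\mathcal D\,dt\le C\frac\mu\nu e_0^2.\tag{18}$$

**Lemma 6.** *The functional $J=\frac12(\phi Sw,Sw)$ satisfies*
$$\frac{dJ}{dt}+\frac{c_0}8X\le C\big(\mathcal D+\|w\|_{H^{-1}}^2\big).$$

*Proof.* We have $dJ/dt=\langle w_t,v\rangle$ with $v=S\mathcal ASw\in\mathbb V$. Lemma 5 gives $\|Sw-w\|\le C\mu G$ and $\|\nabla Sw\|\le CG$. Hence $z=\mathcal ASw$ satisfies
$$\|z-\mathcal Aw\|\le C\mu G,\qquad\|z\|_{H^1}\le CG,\qquad\|z\|_{\Gamma_D}\le g+C\mu G.$$
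A second application of Lemma 5 yields
$$\|v-\mathcal Aw\|+\mu\|\nabla v\|\le C(\mu G+\mu^{1/2}g).$$
Since $\|v\|\le C\mu$, (5) and (6) give $|\mathcal N(v)|\le C\mu G(G+\|\nabla v\|)$. Therefore
$$\nu|a(w,v)|+|c(U;w,v-\mathcal Aw)|+|\mathcal N(v)|\le C(\mu G^2+\mu^{1/2}Gg)\le C\mu G^2+c_2g^2.$$
Because $w=0$ on $\Gamma_D$ and $\phi=0$ on $\Gamma_N$,
$$-c(U;w,\mathcal Aw)=\frac12\int_\Omega(U\cdot\nabla\phi)|w|^2+c(U;w,\nabla q)\le-\frac{c_0}2X+c(U;w,\nabla q).$$
Now (4) and Lemma 4 give $dJ/dt+\frac{c_0}4X\le C(\mu G^2+Z)$. Lemma 3 completes the proof. ∎

### 4.4. The lower-order term

The following lemma is proved in Appendix B.

**Lemma 7.** *Let $U$ be a divergence-free field on $\mathbb R\times\Omega$, with $U$ and $\nabla U$ bounded, $U\cdot\nabla\phi\le-c_0d$, and $|U\cdot\nabla d|\le Cd^2$. Suppose that $\int_{\mathbb R}e^{-|t|}(\|d^{1/2}w\|^2+\|p\|^2)\,dt<\infty$ and that*
$$\frac d{dt}(w,\eta)=c(U;\eta,w)+(p,\nabla\cdot\eta),\qquad(w,\nabla k)=0\tag{19}$$
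*for all fields $\eta$ and functions $k$ in $C_c^\infty(\Omega\cup\Gamma_N)$. Then $w=0$.*

**Lemma 8.** *For every $\varepsilon>0$, there is $C_\varepsilon$ such that*
$$\int_0^\infty\|w\|_{H^{-1}}^2\,dt\le\varepsilon\int_0^\infty X\,dt+C_\varepsilon\Big(e_0^2+\int_0^\infty\mathcal D\,dt\Big).$$

*Proof.* We claim that there is an integer $j$, independent of the solution, such that for all $s\ge j$,
$$\int_s^{s+1}\|w\|^2_{H^{-1}}\,dt\le\int_0^\infty e^{-|t-s|}\Big(\frac\varepsilon4X+j\mathcal D\Big)dt.\tag{20}$$
The lemma follows by summing (20) over $s=j,j+1,\dots$ and using $\|w\|_{H^{-1}}\le e_0$ on $[0,j]$.

Suppose that, for each $j$, (20) fails for a solution $w_j$ and a time $s_j\ge j$. Let $A_j^2$ be its left side, so that $0<A_j\le\mu_j$. Set $\hat w_j=w_j(s_j+\cdot)/A_j$, and mark the corresponding quantities with hats. Then
$$\int_0^1\|\hat w_j\|^2_{H^{-1}}dt=1,\qquad\int_{-j}^\infty e^{-|t|}\hat X_j\,dt\le\frac4\varepsilon,\qquad\int_{-j}^\infty e^{-|t|}\hat{\mathcal D}_j\,dt\le\frac1j.\tag{21}$$
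By the Arzelà–Ascoli theorem, we may assume that the translated targets $U_j$ converge on compact sets to a field $U_\infty$ as in Lemma 7.

Let $\eta\in C_c^\infty(\Omega\cup\Gamma_N)$ with $\|\eta\|_{H^1}\le1$. Set $v=S_j\mathbb P\eta$, where $S_j$ is the filter of radius $\mu_j$. By (12), Lemma 5 and (5),
$$\|v-\mathbb P\eta\|\le C\mu_j^{1/2},\qquad\|\nabla v\|\le C\mu_j^{-1/2},\qquad[v]\le C.$$
We use $v$ in (4), divide by $A_j$, and integrate $c(U_j;\hat w_j,\mathbb P\eta)$ by parts. The outlet term is at most $C\hat Y_j^{1/2}$. For the nonlinear term, we use (6) and $A_j\|\hat w_j\|^{1/2}\le\mu_j$. This gives
$$\Big|\frac d{dt}(S_j\hat w_j,\eta)-c(U_j;\mathbb P\eta,\hat w_j)\Big|\le C\big(\hat{\mathcal D}_j^{1/2}+\hat{\mathcal D}_j^{3/4}\big).\tag{22}$$
Moreover,
$$|c(U_j;\mathbb P\eta,\hat w_j)|\le C\hat X_j^{1/2},\qquad\|S_j\hat w_j-\hat w_j\|\le C\hat{\mathcal D}_j^{1/2}.$$

Thus $S_j\hat w_j$ is bounded in $L^2_{loc}(\nabla^\perp\mathcal X)$, and its time derivative is bounded in $L^{4/3}_{loc}(H^{-1})$. By Lemma 3 and the Aubin–Lions lemma, a subsequence of $\hat w_j$ converges to some $w$, weakly in $L^2_{loc}(\nabla^\perp\mathcal X)$ and strongly in $L^2_{loc}(H^{-1})$. By (21), $w\ne0$ and $\int e^{-|t|}\|d^{1/2}w\|^2dt<\infty$.

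Since $|U_j|\le Cd$, the fields $d^{-1/2}U_j$ converge uniformly on bounded time intervals. We can therefore pass to the limit in (22):
$$\frac d{dt}(w,\eta)=c(U_\infty;\mathbb P\eta,w).$$
Define $p(t)\in L^2(\Omega)$ by $(p,k)=-c(U_\infty;\nabla\mathcal T_Nk,w)$ for $k\in L^2(\Omega)$. Then $\|p\|\le C\|d^{1/2}w\|$, and (12) gives the first equation in (19). The second follows from
$$|(\hat w_j,\nabla k)|=\Big|\int_{\Gamma_N}(\hat w_j\cdot n)k\Big|\le C_k\hat Y_j^{1/2},\qquad k\in C_c^\infty(\Omega\cup\Gamma_N).$$
Lemma 7 now gives $w=0$, a contradiction. ∎

### 4.5. Proof of Theorem 3

*(i)* Suppose first that $\mu=\nu+e_0\le1$. We integrate the inequality of Lemma 6 in time and apply Lemma 8 with a small fixed $\varepsilon$. We have $0\le J\le e_0^2$, and $\int_0^\infty X\,dt<\infty$ by (7). Hence (18) gives
$$\int_0^\infty X\,dt\le C\frac\mu\nu e_0^2.$$
Splitting $\Omega$ at $d=\ell$ and using Hardy's inequality, we have $\|w\|^2\le\ell^{-1}X+C\ell^2G^2$. The choice $\ell=\mu^{1/3}$, together with (7), yields
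$$\int_0^\infty\|w\|^2dt\le\frac{C_1}\nu\min\{1,\nu+e_0\}^{2/3}\,e_0^2.\tag{23}$$
If $\nu+e_0>1$, (23) follows directly from (7) and Poincaré's inequality.

We conclude as in Datko's theorem [8]. Set $t_0=0$ and
$$t_{k+1}=t_k+\frac{4C_1}\nu\Big(\nu^{2/3}+\min\{1,2^{-k}e_0\}^{2/3}\Big).$$
Suppose that $\|w(t_k)\|\le2^{-k}e_0$. We apply (23) to the solution restarted at $t_k$. Since $\|w\|$ is nonincreasing, we get $\|w(t_{k+1})\|\le\frac12\|w(t_k)\|$. Thus $\|w(t_k)\|\le2^{-k}e_0$ for all $k$. Moreover,
$$\sum_{k\ge0}\min\{1,2^{-k}e_0\}^{2/3}\le C\log(1+e_0^{2/3}),$$
so $t_k\le4C_1k\nu^{-1/3}+t_*$. This proves (i) with $c_1=(\log2)/(4C_1)$.

*(ii)* If $e_0\le\nu$, then $\nu^{1/3}t_*\le C$, and (i) gives the claim.

*(iii)* On a straight piece of the wall, we take coordinates with $x_2=d$. Let $\ell=\nu^{1/3}$. Fix nonzero bump functions $\theta_1$ and $\theta_2$, supported in that piece and in $(1,2)$, respectively. Let $z$ be the field $\nabla^\perp(\theta_1(x_1)\theta_2(x_2/\ell))$, normalized so that $\|z\|=1$. On its support, (11) gives $|U_1|\le C\ell$ and $|U_2|\le C\ell^2$. Hence
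$$\nu\|\Delta z\|+\|(U\cdot\nabla)z\|\le C(\nu\ell^{-2}+\ell)\le C\nu^{1/3}.$$
Take a solution of type (b) with $w(0)=e_0z$ and $e_0\|\nabla z\|_{L^\infty}\le\nu^{1/3}$. Testing (4) with $z$ and integrating by parts, we find $|\frac d{dt}(w,z)|\le C_2\nu^{1/3}e_0$. Therefore
$$\|w(t)\|\ge(w(t),z)\ge e_0(1-C_2\nu^{1/3}t).$$
At $t=1/(2C_2\nu^{1/3})$, the assumed bound gives $\frac12\le Me^{-\lambda t}$, which proves (iii). ∎

**Remark 3 (The delay).** If $U$ is steady and $e_0\le R$, then $t_*$ can be replaced by a quantity that is $o(1/\nu)$ as $\nu\to0$. Indeed, (10) and (11) show that $\phi-\alpha\log d$ decreases along streamlines for small $\alpha>0$. Each streamline therefore stays away from the walls and, by (10), reaches $\Gamma_N$. For any $\varepsilon>0$ and small $\nu$, Theorem 2 with $K$ large then brings the error below $\varepsilon$ by the time $T+\varepsilon/\nu$. Restarting Theorem 3 at that time adds a delay of at most $C\varepsilon^{2/3}/\nu$.

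**Remark 4 (The role of through-flow).** Suppose that $U$ vanishes on a disc. The argument for (iii), with a fixed $z$ supported in that disc, gives solutions with $\|w(t)\|\ge e_0(1-C\nu t)$. The conclusion of Theorem 2 then fails for large $K$, so its streamline condition cannot simply be omitted.

## 5. Conclusions

For targets with through-flow, convection improves the convergence of the law $f_B$ without any increase of the gain. Under the streamline condition of Theorem 2, the part of the rate that does not come from $\gamma$ exceeds any multiple of $\nu$ as $\nu\to0$, on every bounded set of data. In the channels of Theorem 3, it is at least of order $\nu^{1/3}$ after a delay, and this order is optimal for bounds with a prefactor independent of $\nu$.

Several questions remain open. Our constants come from compactness and are not explicit. We do not know the optimal exponent in the presence of an obstacle, where the wall shear vanishes at some points, nor the optimal delay for large data. Finally, our results concern the continuous problem, and their extension to the finite element and reduced order models of [20] would require further work.

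## Appendix A. Proof of Lemma 2

We combine Carleman's holomorphic weights [4] with high moments of the vorticity, as used for confinement in [13], and with an $L^p$ limiting argument in the spirit of Yudovich [23].

Let $\bar\partial=\frac12(\partial_1+i\partial_2)$, and let $g\in H^1$ be supported in a disc of radius $3r$. Cauchy's formula, with the Hardy–Littlewood–Sobolev and Calderón–Zygmund inequalities [19], gives for $1<p\le2$
$$\|g\|_{L^1}\le Cr\|\bar\partial g\|_{L^1},\qquad\|g\|_{L^4}\le C\|\bar\partial g\|_{L^{4/3}},\qquad\|\nabla g\|_{L^p}\le\frac C{p-1}\|\bar\partial g\|_{L^p}.\tag{24}$$

Choose $r_1\le1$ such that $w=0$ on $B(\xi(\sigma_1),r_1)$ and the closed discs of radius $3r_1$ centered on the curve $\xi$ lie in $\mathcal O$. Let $L\ge1$ bound $|U|$ and $|\nabla U|$ on these discs. There, $u=U+bw$ and $\omega=\operatorname{curl}w$ satisfy
$$\omega_t+\nabla\cdot(u\omega)=h,\qquad|h|\le CL|\nabla w|.$$
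We have $u\in L^2_{loc}(H^1)$ with bounded divergence, and $\omega\in L^2_{loc}$. The DiPerna–Lions commutator lemma [9] therefore allows renormalization:
$$\big|\,\partial_t|\omega|+\nabla\cdot(u|\omega|)\big|\le CL|\nabla w|.\tag{25}$$

**Claim.** *There is $\Lambda=\Lambda(L,R)$ with the following property. Suppose that $w=0$ on $B(\xi(\sigma),r)$ for all times, with $r\le r_1$. If $0<\delta\le\min\{\sigma,r/(2L)\}$, then $w=0$ on $B(\xi(\sigma-\delta),re^{-\Lambda\delta})$ for all times.*

When the claim is iterated from $\sigma_1$, the radii stay above $r_1e^{-\Lambda\sigma_1}$. Finitely many steps thus reach $\sigma=0$ and prove the lemma.

To prove the claim, fix $t_0>0$ and let $t_1=t_0+\delta$. For $t\in[t_0,t_1]$, set $z=x-\xi(\sigma+t-t_1)$, regarded as a complex number. Then $w=0$ for $|z|<r/2$. By Carathéodory's theorem, there is an absolutely continuous $\rho:[t_0,t_1]\to(0,r]$ such that
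$$\frac{\dot\rho}\rho=\Lambda\Big(1+\frac{\alpha(t)}r\Big),\qquad\alpha(t)=\|\omega(t)\|_{L^2(|z|<\rho(t))},\qquad\rho(t_1)=r.\tag{26}$$
For $t\in[t_1,t_1+1]$, we keep $z=x-\xi(\sigma)$ and $\rho=r$.

Let $0\le\chi(z)\le1$ be a smooth cutoff, equal to $1$ for $|z|\le2r$ and supported in $|z|<3r$. For even $N\ge2$, define
$$\Phi=(\rho/|z|)^N,\qquad M(t)=\int\chi|\omega|\Phi\,dx,\qquad g_k=\chi\,(w_1-iw_2)(\rho/z)^k.$$
Below, $C$ is an absolute constant. The symbol $E(t)$ denotes a multiple of $1+\|w(t)\|_{H^1}^2$ that is independent of $N$. In particular, $E$ is integrable on $[t_0,t_1+1]$. Since $\bar\partial(w_1-iw_2)=-i\omega/2$, we have
$$|\bar\partial g_k|\le\chi|\omega|(\rho/|z|)^k+|\nabla\chi||w|.$$
Testing (25) with $\chi\Phi$ gives, on $[t_0,t_1]$,
$$\dot M\ge N\Big(\frac{\dot\rho}\rho-L\Big)M-\frac{2NR}r\int\chi|w||\omega|\Phi-CL\int\chi|\nabla w|\Phi-E.\tag{27}$$

*The first integral.* Hölder's inequality gives $\|\omega\Phi^{1/2}\|^2_{L^{4/3}(|z|<\rho)}\le\alpha M$, and $\Phi\le1$ for $|z|\ge\rho$. By (24),
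$$\int\chi|w||\omega|\Phi\le\|g_{N/2}\|_{L^4}\,\|\omega\Phi^{1/2}\|_{L^{4/3}(|z|<3r)}\le C\alpha M+E.$$

*The second integral.* We have $\|\bar\partial g_N\|_{L^1}\le M+E$ and $\|\bar\partial g_N\|_{L^2}\le2^NE$. Take $p=1+1/N$ and $\vartheta=2/(N+1)$. Interpolation gives
$$\|\bar\partial g_N\|_{L^p}\le(M+E)^{1-\vartheta}(2^NE)^\vartheta\le4(M+E).$$
Hence, by (24),
$$\int\chi|\nabla w|\Phi\le C\|\nabla g_N\|_{L^p}+\frac{CN}r\|g_N\|_{L^1}+E\le CN(M+E).$$

For $\Lambda=\Lambda(L,R)$ large, (26) and (27) now give $\dot M\ge-NE$ on $[t_0,t_1]$. On $[t_1,t_1+1]$, we have $\Phi\le1$ on the support of $w$, so $M\le E$ and $|\dot M|\le NE$. It follows that $M(t_1)=O(N)$, and then that $M=O(N)$ on $[t_0,t_1]$.

Letting $N\to\infty$, we conclude that $\omega(t)=0$ on $|z|<\rho(t)$ for almost every $t\in[t_0,t_1]$. Thus $\alpha=0$, and (26) gives $\rho(t)=re^{-\Lambda(t_1-t)}$. On the disc $|z|<\rho(t)$, the function $w_1-iw_2$ is holomorphic and vanishes near the center, so it vanishes identically. By weak continuity, this also holds at $t=t_0$. Since $t_0$ is arbitrary, the claim follows. ∎

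## Appendix B. Proof of Lemma 7

Let $\mathcal O$ be $\Omega\cup\Gamma_N$ together with a thin exterior rectangle over $\Gamma_N$. We extend $w$ and $p$ by zero, and $U$ by even reflection. By (19), the following equations hold in $\mathbb R\times\mathcal O$:
$$w_t+\partial_i(U_iw)+\nabla p=0,\qquad\nabla\cdot w=0,\qquad-\Delta p=\nabla\cdot((w\cdot\nabla)U).\tag{28}$$

*Step 1: the weight.* Let $\varrho=\phi-\alpha\log d$. For all small $\alpha>0$, we have $U\cdot\nabla\varrho\le-c_0d/2$. Fix $0<M'<M<1$. The set $\mathcal K=\{x\in\overline\Omega\setminus\Gamma_W:\varrho\le M\}$ is a compact subset of $\Omega\cup\Gamma_N$, and $\nabla\varrho\ne0$ on it. For large $\lambda$, the function $\Theta=e^{-\lambda\varrho}$ therefore satisfies
$$\Delta\Theta\ge1/C,\qquad U\cdot\nabla\Theta\ge1/C\qquad\text{on }\mathcal K.$$
We extend $\Theta$ from a neighborhood of $\mathcal K$ to a function in $C_c^2(\mathbb R^2)$, and write $\|h\|_s=\|e^{s\Theta}h\|_{L^2(\mathbb R^2)}$ for $s\ge1$.

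*Step 2: an elliptic estimate.* Let $Q,h_0,h_1\in L^2$ be supported in $\mathcal K$, with $\Delta Q=h_0+\nabla\cdot h_1$. Then
$$\|\nabla Q\|_s\le Cs^{1/2}\big(\|h_0\|_s+\|h_1\|_s\big).\tag{29}$$
Carleman estimates of this form are known (see [10]), and we include a short derivation.

The operator $A=\bar\partial-s\bar\partial\Theta$ satisfies $[A^*,A]=\frac s2\Delta\Theta$. Applying this to $e^{s\Theta}(\partial_1-i\partial_2)\theta$ gives, for real $\theta\in H^2$ with compact support,
$$\|\Delta\theta\|_s^2\ge2s\int e^{2s\Theta}\Delta\Theta\,|\nabla\theta|^2.\tag{30}$$
Let $L=2\|\nabla\Theta\|_{L^\infty}$, and let $Q_1\in H^1(\mathbb R^2)$ solve $(\Delta-L^2s^2)Q_1=h_0+\nabla\cdot h_1$. Testing with $e^{2s\Theta}Q_1$ gives
$$\|\nabla Q_1\|_s+s\|Q_1\|_s\le C(\|h_0\|_s+\|h_1\|_s).$$
Take a cutoff $\chi_1$ that equals $1$ near $\mathcal K$ and is compactly supported in $\{\Delta\Theta>0\}$. Then
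$$\Delta(Q-\chi_1Q_1)=-L^2s^2\chi_1Q_1-2\nabla\chi_1\cdot\nabla Q_1-Q_1\Delta\chi_1.$$
The weighted norm of the right side is at most $Cs(\|h_0\|_s+\|h_1\|_s)$. Applying (30) to $Q-\chi_1Q_1$ proves (29).

*Step 3: conclusion.* Choose $\chi\in C_c^2(\mathcal O)$ whose restriction to $\Omega$ equals $1$ for $\varrho\le M'$ and $0$ for $\varrho\ge M$. By (28), $y=\chi w$ and $Q=\chi p$ satisfy
$$y_t+\partial_i(U_iy)=-\nabla Q+p\nabla\chi+(U\cdot\nabla\chi)w,$$
$$\Delta Q=\nabla\cdot\big(2p\nabla\chi-(y\cdot\nabla)U\big)+\nabla\chi\cdot(w\cdot\nabla)U-p\Delta\chi.$$
The terms containing derivatives of $\chi$ are supported where $\Theta\le\Theta_0:=e^{-\lambda M'}$. Set $|||h|||^2=\int_{\mathbb R}e^{-|t|}\|h\|_s^2\,dt$. The second equation and (29) give
$$|||\nabla Q|||\le Cs^{1/2}\big(|||y|||+e^{s\Theta_0}\big).$$
In particular, the right side of the first equation is locally square integrable. By Friedrichs' lemma, we may multiply that equation by $e^{-|t|}e^{2s\Theta}y$ and integrate by parts. Since $U\cdot\nabla\Theta\ge1/C$ on $\mathcal K$, we obtain for large $s$
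$$s\,|||y|||\le C\big(|||\nabla Q|||+e^{s\Theta_0}\big).$$
The last two inequalities give $|||y|||\le Ce^{s\Theta_0}$ for all large $s$. Hence $w=0$ on $\{\varrho<M'\}$. As $M'\to1$ and $\alpha\to0$, these sets exhaust $\Omega$. ∎
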